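# Minimax Regularized Regret to Within a Vanishing Error in Online Learning and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses a policy $\pi\in\Delta_K$ and earns $\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$ against adversarial rewards. Lee, Kim, Yun and Yun (2026) showed that the minimax regret has order $\log T$ for a class of separable regularizers. The coefficients in their upper and lower bounds can differ by an arbitrarily large factor. We prove expansions of the form
$$\kappa^*\log T-\kappa^*\log\log T+\beta+o(1),$$
with explicit constants, under both full-information and bandit feedback. The leading term holds for every $C^2$ Legendre regularizer with positive definite Hessian, separable or not. The other two terms require more smoothness and nondegeneracy conditions. Under bandit feedback, these conditions hold for all $K$ and $\eta$ for the Shannon, Tsallis and Burg entropies, and for the KL divergence to any reference policy. In the KL case, the reference policy affects only the constant term.

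## 1 Introduction

Consider a learner with $K\ge2$ actions and objective $J_\eta(\pi;r)=\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$, where $\psi$ is a known convex regularizer on $\Pi=\Delta_K$. An oblivious adversary fixes $r_1,\dots,r_T\in[-R,R]^K$. Round $t$ proceeds as follows:

1. The learner selects $\pi_t\in\Pi$ and draws $i_t\sim\pi_t$.
2. It earns $J_\eta(\pi_t;r_t)$.
3. It sees $r_t$ (full information) or only $r_{t,i_t}$ (bandit feedback).

Its ***regularized regret*** is
$$\mathrm{Reg}=\max_{\pi\in\Pi}\sum_{t=1}^T\{J_\eta(\pi;r_t)-J_\eta(\pi_t;r_t)\}.$$

**Examples of $\psi$.** The divergence $D_{\rm KL}(\cdot,\rho)$ to a reference policy $\rho$ is the usual choice in language-model fine-tuning. The negative Shannon, Tsallis and Burg entropies are other common choices.

**Known results and gaps.** Logarithmic upper bounds follow from composite mirror descent (Duchi et al., 2010). The closest work is Lee et al. (2026), who prove logarithmic lower bounds for each separable Legendre regularizer with power-type curvature. They also obtain $\sqrt T$ rates for large $\eta$. For Shannon entropy under bandit feedback, their coefficients of $\log T$ differ by a factor above $135$. For KL, the ratio is unbounded over $\rho$. For stochastic KL-regularized bandits, Ji et al. (2026) determine the rate up to logarithmic factors, and Wang and Zhang (2026) give a lower bound valid for all $\eta$.

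Finer results are known for particular full-information games. Takimoto and Warmuth (2000) solve the squared-loss game on a ball, whose value is proportional to $\log T-\log\log T+o(1)$. Xie and Barron (2000) determine the value for logarithmic loss up to $o(1)$. For an arbitrary proper loss, Frongillo et al. (2026) determine it within a factor $K\log T$. We know of no earlier sharp coefficient for the regularized adversarial bandit.

**$\psi$-minimax regularized regret.** Following Lee et al. (2026), we fix $\psi$ and study
$$\mathfrak R(T)=\inf_{\text{learner}}\ \sup_{r_1,\dots,r_T}\mathbb E[\mathrm{Reg}].$$
Superscripts FI and B indicate the feedback. We ask:

*Can $\mathfrak R(T)$ be determined up to an additive error that tends to zero?*

**Contributions.** We answer this question for fixed $K,R,\eta,\psi$.

- **Full-info.** We determine the minimax regret up to $O(\log\log T)$ for every smooth regularizer in our class. The error is $O(1)$ under a quadratic growth condition and $o(1)$ under nondegeneracy (**Theorems 3.1 and 3.2**).
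- **Bandit.** We find the exact leading coefficient without separability or power-type curvature, and obtain the same three levels of accuracy (**Theorems 4.1 and 4.2**).
- We evaluate the bandit expansion for all four standard regularizers (**Section 5**). For KL, put $\operatorname{disc}(\rho)=\min_{\mathbf s\in\{\pm1\}^K}|\langle\rho,\mathbf s\rangle|$. Then
$$\mathfrak R^{\rm B}(T)=\frac{\eta R^2}{2}\Big[(K-1)\log\frac{T}{e\log T}+\sum_i\log\frac{\rho_i}{1-\rho_i}+\log(K-1)+1-\operatorname{disc}(\rho)^2\Big]+o(1).\tag{1}$$

## 2 Preliminaries

We take $R=1$. The general case follows by replacing $\eta$ with $\eta R$ and multiplying the regret by $R$.

Let $\mathcal C=[-1,1]^K$ and $\mathcal T=\mathbf 1^\perp$, with orthogonal projection $P_{\mathcal T}$. Write $\|x\|_{\mathcal T}=\|P_{\mathcal T}x\|$ and $\|x\|_M^2=x^\top Mx$. The notation $x\equiv w$ means $x-w\in\mathbb R\mathbf 1$. Symmetric matrices that annihilate $\mathbf 1$ are identified with operators on $\mathcal T$, where their inverses and determinants are taken. Positive constants $c,C$ may depend on $K,\eta,\psi$, but not on the horizon, the learner or the rewards.

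**Assumptions.** The first assumption is in force throughout. It follows from Assumptions 2 and 3 of Lee et al. (2026).

**Assumption 1** (Legendre). *The function $\psi$ is proper, lower semicontinuous and Legendre relative to the affine hull of $\Pi$. On $\operatorname{relint}\Pi$ it is $C^2$, with Hessian positive definite on $\mathcal T$.*

**Assumption 2** (Smoothness). *The function $\psi$ is $C^4$ on $\operatorname{relint}\Pi$.*

**Mirror Geometry.** Set
$$g=\psi/\eta,\qquad f(w)=\max_{u\in\Pi}\{\langle w,u\rangle-g(u)\},\qquad \pi(w)=\nabla f(w),\qquad H(w)=\nabla^2f(w).$$
By Legendre duality and the inverse function theorem, $f$ is as smooth as $\psi$ and $\pi(w)$ is interior. Moreover $H(w)=\nabla^2g(\pi(w))^{-1}$ on $\mathcal T$, and $H(w)\mathbf 1=0$.

Let $B_\Phi$ denote the Bregman divergence of $\Phi$, and write $B=B_f$. Then $B(x,w)=B_g(\pi(w),\pi(x))$. The suboptimality of a policy $u$ at reward $w$ is $D(u,w)=f(w)+g(u)-\langle u,w\rangle$. The functions $\pi,H,B,D$ are unchanged when a reward argument is shifted along $\mathbf 1$. The best policy in hindsight is $\pi(\bar r)$, where $\bar r=T^{-1}\sum_tr_t$.

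**Definition 2.1** (Variance index). *For $\Gamma\succeq0$ and $w\in\mathcal C+\mathbb R\mathbf 1$, let*
$$\sigma(\Gamma,w)=\tfrac12\max\{\operatorname{tr}(\Gamma\operatorname{Cov}P):P\text{ is a law on }\mathcal C\text{ with mean }w_P\equiv w\}.$$
*The **variance index** is $\kappa(w)=\sigma(\Gamma(w),w)$, where*
$$\Gamma_{\rm FI}(w)=H(w),\qquad \Gamma_{\rm B}(w)=\operatorname{diag}\big(H_{ii}(w)/\pi_i(w)\big).$$
*Its maximum is denoted by $\kappa^*$.*

Unbiased rounding to $\{\pm1\}^K$ can only increase a covariance matrix. Hence $\kappa^*_{\rm FI}$ and $\kappa^*_{\rm B}$ are the maxima of
$$h_{\rm FI}(P)=\tfrac12\operatorname{tr}\big(H(w_P)\operatorname{Cov}P\big),\qquad h_{\rm B}(w)=\frac12\sum_i\frac{H_{ii}(w)}{\pi_i(w)}(1-w_i^2),$$
over laws $P$ on $\{\pm1\}^K$ and over $w\in\mathcal C$, respectively.

**Definition 2.2** (Shape of the maximum).

- *The index is **peaked** if $\kappa(w)\le\kappa^*-c\|w-w^*\|_{\mathcal T}^2$ on $\mathcal C$ for some $w^*\in\mathcal C$.*
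- *The function $h_{\rm FI}$ is **nondegenerate** if three conditions hold. It has a unique maximizer $P^*$. Its derivative at $P^*$ toward each point mass outside $\operatorname{supp}P^*$ is negative. Its Hessian $-Q$ at $P^*$ along laws supported on $\operatorname{supp}P^*$ is negative definite. In this case set $w^*=w_{P^*}$ and $V=GQ^{-1}G^\top$, where $G(P-P^*)=P_{\mathcal T}(w_P-w^*)$ for such laws.*
- *The function $h_{\rm B}$ is **centered** if its unique maximizer is $w^*=0$, its Hessian $-Q$ there is negative definite, and $H(0)=\gamma L$ for a scalar $\gamma$. Here $L=\operatorname{diag}(\pi(0))-\pi(0)\pi(0)^\top$. In this case set $V=P_{\mathcal T}Q^{-1}P_{\mathcal T}$.*

We write $H_*=H(w^*)$ and $u^*=\pi(w^*)$.

## 3 Regularized Online Learning with Full-Information Feedback

### 3.1 Sharp Regularized Regret Bounds

In the nondegenerate case, define
$$A_s=H_*(I+sVH_*)^{-1}VH_*,\qquad \beta_{\rm FI}=\int_0^\infty\Big(\sigma(A_s,w^*)-\frac{\kappa^*_{\rm FI}}{1+s}\Big)\,ds.\tag{2}$$
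The integral converges by Lemma A.3.

**Theorem 3.1** (Regret Lower Bound, Full-Information). *As $T\to\infty$:*

1. $\mathfrak R^{\rm FI}(T)\ge(\kappa^*_{\rm FI}-o(1))\log T$.
2. *Under Assumption 2, $\mathfrak R^{\rm FI}(T)\ge\kappa^*_{\rm FI}\log(T/\log T)-O(1)$.*
3. *Under Assumption 2, if $h_{\rm FI}$ is nondegenerate, then $\mathfrak R^{\rm FI}(T)\ge\kappa^*_{\rm FI}\log(T/\log T)+\beta_{\rm FI}-o(1)$.*

*Proof Sketch.* Appendix B contains the proof.

**Step 1: A van Trees inequality for $D$.** We apply the Fenchel–Young inequality in the direction of the score and integrate by parts. This loses no curvature constant.

**Step 2: The width of the prior.** A prior of width $n^{-1/2}$ forces regret about $(\kappa^*-C/n)\log(T/n)$. The best $n$ has order $\log T$.

**Step 3: The constant term.** We use an urn process whose conditional mean is a matrix shrinkage of the running average. □

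For the upper bound we use **F-FTL**, a version of Follow-the-Leader that slowly forgets:
$$\pi_t=\pi(x_{t-1}),\qquad x_t=x_{t-1}+\frac{\hat r_t-x_{t-1}}{n_t},\qquad n_t=n+t-\sqrt{n+t}.\tag{3}$$
Under full information, $\hat r_t=r_t$. The inputs are $x_0\in\mathcal C$ and
$$n\ge n_{\min}:=2\Big/\min_{i,\,x\in\mathcal C}\pi_i(x)\ge4.$$
We first shift $x_0$ along $\mathbf 1$ so that it is the mean of a law $P_0$ attaining $\kappa(x_0)$.

**Theorem 3.2** (Regret Upper Bound, Full-Information). *As $T\to\infty$:*

1. $\mathfrak R^{\rm FI}(T)\le(\kappa^*_{\rm FI}+o(1))\log T$.
2. *Under Assumption 2, $\mathfrak R^{\rm FI}(T)\le\kappa^*_{\rm FI}\log T+O(1)$. If the index is also peaked, then $\mathfrak R^{\rm FI}(T)\le\kappa^*_{\rm FI}\log(T/\log T)+O(1)$.*
3. *Under Assumption 2, if $h_{\rm FI}$ is nondegenerate, then $\mathfrak R^{\rm FI}(T)\le\kappa^*_{\rm FI}\log(T/\log T)+\beta_{\rm FI}+o(1)$.*

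*Proof Sketch.* Appendix C contains the proof. Forgetting leaves a negative multiple of $t^{-1/2}B(x_{t-1},\bar r)$ in each round. This pays for evaluating every Hessian at $\bar r$. The remaining terms then telescope through a running variance. Part 3 adds about $\log^2T$ initial rounds of mirror descent, with a regularizer fitted to the peak of $\kappa$. □

### 3.2 Discussions

**Comparison with the earlier bound.** In the notation of Lee et al. (2026), their Theorem 3.1 has coefficient $\frac{7}{32C_\psi}e^{-2p/c_\psi}\eta D_{\rm FI}(\eta/2;\psi)$. Their Lemma A.2 states that $H(w)\succeq\eta L_p(\pi(w))/C_\psi$. Taking independent coordinates with $|w_i|\le1/2$ therefore gives $\kappa^*_{\rm FI}\ge\frac{3}{8C_\psi}\eta D_{\rm FI}(\eta/2;\psi)$. Our coefficient is thus strictly larger for every regularizer they cover.

**Origin of the tools.** Weighted van Trees inequalities are due to Gill and Levit (1995). Gaillard et al. (2019) and Lee et al. (2026) apply van Trees to regret, and Dytso et al. (2020) give Cramér–Rao bounds for Bregman risk. The urn extends the squared-loss adversary of Takimoto and Warmuth (2000) and Abernethy et al. (2009). The analysis of running averages follows Azoury and Warmuth (2001). Retaining negative curvature terms is also a known device (van der Hoeven et al., 2022).

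## 4 Regularized Adversarial Multi-Armed Bandits

### 4.1 Sharp Regularized Regret Bounds

In the centered case $\kappa^*_{\rm B}=\gamma(K-1)/2$, and we define
$$\beta_{\rm B}=\frac\gamma2\log\det(VH_*)-\kappa^*_{\rm B}+\frac12\max_{\mathbf s\in\{\pm1\}^K}\|\mathbf s\|^2_{H_*}.\tag{4}$$
The last term equals $\kappa_{\rm FI}(0)$.

**Theorem 4.1** (Regret Lower Bound, Bandit). *As $T\to\infty$:*

1. $\mathfrak R^{\rm B}(T)\ge(\kappa^*_{\rm B}-o(1))\log T$.
2. *Under Assumption 2, $\mathfrak R^{\rm B}(T)\ge\kappa^*_{\rm B}\log(T/\log T)-O(1)$.*
3. *Under Assumption 2, if $h_{\rm B}$ is centered, then $\mathfrak R^{\rm B}(T)\ge\kappa^*_{\rm B}\log(T/\log T)+\beta_{\rm B}-o(1)$.*

*Proof Sketch.* See Appendix D. The learner can change its Fisher information only by departing from the optimal policy. Lemma B.2 shows that the net gain from doing so is negligible. For part 3, the adversary shifts all means by a common amount after about $\log^3T$ rounds. It also correlates the arms, which helps the comparator and is invisible to the learner. □

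For the upper bound, **IW-F-FTL** runs (3) with
$$\hat r_t=x_{t-1}+\frac{r_{t,i_t}-x_{t-1,i_t}}{\pi_{t,i_t}}\,e_{i_t}.\tag{5}$$
Recentered importance-weighted estimates of this kind appear in Hazan and Kale (2011) and Wei and Luo (2018).

**Theorem 4.2** (Regret Upper Bound, Bandit). *As $T\to\infty$:*

1. $\mathfrak R^{\rm B}(T)\le(\kappa^*_{\rm B}+o(1))\log T$.
2. *Under Assumption 2, $\mathfrak R^{\rm B}(T)\le\kappa^*_{\rm B}\log T+O(1)$. If the index is also peaked, then $\mathfrak R^{\rm B}(T)\le\kappa^*_{\rm B}\log(T/\log T)+O(1)$.*
3. *Under Assumption 2, if $h_{\rm B}$ is centered, then $\mathfrak R^{\rm B}(T)\le\kappa^*_{\rm B}\log(T/\log T)+\beta_{\rm B}+o(1)$.*

*Proof Sketch.* See Appendix E. Averaging over the sampled arm replaces $H$ by $\Gamma_{\rm B}$ in the analysis of (3). To obtain the constant, we keep the final negative Bregman term and evaluate the estimation noise it contains. □

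### 4.2 Discussions

**The cost of bandit feedback.** The effective dimension of Lee et al. (2026) corresponds to allocating samples optimally for estimation, which gives $(\sum_i\sqrt{H_{ii}})^2$. A learner with logarithmic regret must sample close to $\pi(w)$. The relevant quantity is therefore $\sum_iH_{ii}/\pi_i$, which is at least as large by Cauchy–Schwarz.

**The reference policy.** For KL, their coefficient tends to zero as $\rho$ approaches a vertex (their Proposition F.4). By (1), the true coefficient is $\eta(K-1)/2$ for every $\rho$.

## 5 Instantiating the Regret Bounds

The following statements hold for all $K\ge2$ and $\eta>0$. Appendix F contains the computations.

**Shannon, Tsallis and Burg Entropy.** Let $\psi(\pi)=\sum_i\phi(\pi_i)$ with $\phi''(x)=c_\psi x^{-p}$ and $1\le p\le2$. The three entropies have $(p,c_\psi)=(1,1)$, $(2-\alpha,\alpha)$ and $(2,1)$. Put
$$\gamma=\frac{\eta K^{1-p}}{c_\psi},\qquad \lambda=K-1+\frac{p-1}{2}\big((2-p)K+3p-2\big)\gamma^2.$$
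Then
$$\mathfrak R^{\rm B}(T)=\frac\gamma2\Big[(K-1)\log\frac{T}{e\lambda\log T}+1-\frac{K\bmod2}{K^2}\Big]+o(1).\tag{6}$$

**KL Regularization.** Formula (1) holds for every $\rho\in\operatorname{relint}\Pi$.

Under full information, suppose $\operatorname{disc}(\rho)=0$, as for Shannon entropy with even $K$. Then $\mathfrak R^{\rm FI}(T)=\frac\eta2\log(T/\log T)+O(1)$. If the balancing sign vector is unique up to sign, then
$$\mathfrak R^{\rm FI}(T)=\frac\eta2\log\frac{T}{(1+\eta^2)\log T}+o(1).\tag{7}$$

## 6 Conclusion

The variance index gives the exact coefficient of $\log T$ in both feedback models. Under the stated conditions, its behavior near the maximum determines the regret up to $o(1)$.

The remainders are not uniform in $K,\eta,\psi$, so the results do not sharpen the $\sqrt T$ regime in which $\eta$ grows with $T$. The constant term also remains open for degenerate full-information maxima and for bandit problems that are not centered.

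## A Geometric Lemmas

Throughout the appendices, $\Lambda=\log T$. We repeatedly use a consequence of Azuma's inequality: a martingale started at zero, with increments bounded by $a_t$, has $k$-th absolute moment at most $C(\sum_ta_t^2)^{k/2}$ for $k\le4$.

**Lemma A.1** (Local estimates). *Let $x,w$ range over a set on which $\|\cdot\|_{\mathcal T}$ is bounded. Let $u\in\Pi$ and $z\in\mathbb R^K$.*

*(a) We have $\pi_i(w)\ge c$. Both $B(x,w)^{1/2}$ and $\|\pi(x)-\pi(w)\|$ lie between $c\|x-w\|_{\mathcal T}$ and $C\|x-w\|_{\mathcal T}$.*

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\|\Gamma(x)-\Gamma(w)\|\le\varepsilon+C_\varepsilon\|x-w\|_{\mathcal T},\qquad \big|B(w+z,w)-\tfrac12\|z\|^2_{H(w)}\big|\le\varepsilon\|z\|^2+C_\varepsilon\|z\|^3.$$
*Under Assumption 2, one may take $\varepsilon=0$.*

*(c) We have $D(u,w)\ge\langle u-\pi(w),z\rangle-B(w+z,w)$ and $D(u,w)\ge c\|u-\pi(w)\|^2$.*

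*Proof.* Part (a) follows from compactness and positive definiteness of $H$ on $\mathcal T$.

Part (b) follows from uniform continuity and Taylor's theorem, or from Lipschitz continuity under Assumption 2. For $z$ bounded away from zero, use $0\le B(w+z,w)\le2\|z\|$.

The first inequality in (c) rearranges $D(u,w+z)\ge0$. For the second, take $z$ to be a small multiple of $u-\pi(w)$. □

**Lemma A.2** (Regularity of $\sigma$). *We have*
$$|\sigma(\Gamma,w)-\sigma(\Gamma',w')|\le C\|\Gamma-\Gamma'\|+C\|\Gamma\|\,\|w-w'\|_{\mathcal T}.$$
*If $A\succeq0$ and $A\mathbf 1=0$, there is $b\in\mathcal T$ with $\|b\|\le C\|A\|$ such that*
$$\tfrac12\|r-w^*\|_A^2\le\sigma(A,w^*)+\langle b,r-w^*\rangle\qquad(r\in\mathcal C).$$

*Proof.* Hoffman's theorem (1952) bounds the distance to a nonempty polyhedron by a constant times the constraint violation. The constant depends only on the constraint matrix. Thus a law on $\{\pm1\}^K$ with mean $\equiv w$ lies within $C\|w-w'\|_{\mathcal T}$ of one with mean $\equiv w'$. This proves the first claim.

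For the second, consider
$$w\longmapsto\max_{w_P\equiv w}\tfrac12\mathbb E_P\|r-w^*\|_A^2=\sigma(A,w)+\tfrac12\|w-w^*\|_A^2.$$
This function is concave and $C\|A\|$-Lipschitz on $P_{\mathcal T}\mathcal C$. Take for $b$ a supergradient at $P_{\mathcal T}w^*$ of norm at most the Lipschitz constant. □

**Lemma A.3** (Behavior at the maximum). *Suppose Assumption 2 holds, and that $h_{\rm FI}$ is nondegenerate or $h_{\rm B}$ is centered, according to the feedback.*

*(a) Fix $\varepsilon>0$ and put $V_\varepsilon=V+\varepsilon I$ on $\mathcal T$. For $w\in\mathcal C$ with $v=P_{\mathcal T}(w-w^*)$ sufficiently small,*
$$\kappa(w)\le\kappa^*-\tfrac12\|v\|^2_{V_\varepsilon^{-1}}-c_\varepsilon\|v\|^2.$$

*(b) Under full information, $\sigma(A_s,w^*)$ is bounded and nonincreasing in $s$. It lies between $\kappa^*/s-C/s^2$ and $\kappa^*/s$.*

*Proof.* (a) For $z\in\mathcal T$, add $\langle z,w-w^*\rangle$ to $h$, with $w=w_P$ under full information. As $z\to0$, the maximizers converge to that of $h$. Under full information, the strict derivative condition forces them to be supported on $\operatorname{supp}P^*$ for small $z$. A second-order expansion now gives
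$$\max_{w\in\mathcal C}\{\kappa(w)+\langle z,w-w^*\rangle\}\le\kappa^*+\tfrac12\|z\|_V^2+o(\|z\|^2).$$
Substituting $z=V_\varepsilon^{-1}v$ yields
$$\kappa(w)\le\kappa^*-\tfrac12\|v\|^2_{V_\varepsilon^{-1}}-\tfrac\varepsilon2\|z\|^2+o(\|z\|^2).$$

(b) The operator $VH_*$ is self-adjoint and nonnegative for the inner product defined by $H_*$. Its range is that of $V$. Diagonalizing it shows that $A_s$ is nonincreasing, that $A_s\preceq H_*/s$, and that $A_s=H_*/s+O(s^{-2})$ on $\operatorname{range}V$.

For $r\in\operatorname{supp}P^*$, the vector $P_{\mathcal T}(r-w^*)$ lies in $\operatorname{range}G=\operatorname{range}V$. Evaluating at $P^*$ gives the lower bound. □

## B Proof of Theorem 3.1: Minimax Lower Bound (Full Information)

Every adversary below is a distribution over reward sequences that does not depend on the learner. We may assume that the learner's expected regret is finite.

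### B.1 Tools for Both Feedback Models

Draw $\theta\in\mathbb R^d$ from a compactly supported $C^1$ density $\mu$. Given $\theta$, draw independent rewards in $\{\pm1\}^K$ with means $\equiv w=w(\theta)$. Here $w(\cdot)$ is affine with Jacobian $W$. Assume that each observation has a law that is smooth in $\theta$, with fixed support and score bounded by $C$.

With $d_t=\mathbb ED(\pi_t,w)$, the definitions give
$$\mathbb E[\mathrm{Reg}]=T\,\mathbb EB(\bar r,w)+\sum_{t=1}^Td_t.\tag{8}$$
Let $\mathcal I_t(\theta)$ be the Fisher information of the first $t$ rounds when arms are sampled from the fixed policy $\pi(w)$.

**Lemma B.1** (Van Trees inequality for $D$). *Let $M(\theta)$ be a $C^1$ field of $K\times d$ matrices. Put $Y=M\nabla\log\mu+\operatorname{div}M$, with the divergence taken row by row. Suppose $N\ge\max\{t,1\}$, $\|M\|\le C/N$ and $\mathbb E\|Y\|^3\le CN^{-3/2}$. Then*
$$\begin{aligned}d_{t+1}\ge{}&\mathbb E\Big[\operatorname{tr}(M^\top H(w)W)-\tfrac12\operatorname{tr}(H(w)M\mathcal I_tM^\top)-\tfrac12\|Y\|^2_{H(w)}\Big]\\&-\frac{C\varepsilon}{N}-\frac{C_\varepsilon}{N^{3/2}}-\frac{C}{N^2}\sum_{s\le t}\sqrt{d_s},\end{aligned}$$
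*where $\varepsilon$ is as in Lemma A.1(b).*

*Proof.* Condition on the learner's random seed. There are finitely many histories of length $t$. Each has a likelihood $\ell(\theta)$ and determines $\pi_{t+1}$.

Let $S_t=\nabla\log\ell$ and $Z=MS_t+Y$, so that $Z\mu\ell=\operatorname{div}(M\mu\ell)$. Integration by parts in $\theta$ gives
$$\mathbb E\langle\pi_{t+1}-\pi(w),Z\rangle=\mathbb E\operatorname{tr}(M^\top H(w)W).$$
By Lemma A.1(c), $d_{t+1}$ is at least this quantity minus $\mathbb EB(w+Z,w)$.

Given $\theta$, the score is a martingale with bounded increments. Hence $\mathbb E\|Z\|^3\le CN^{-3/2}$, and the cross term between $MS_t$ and $Y$ has mean zero.

The information in round $s$ is an affine function of $\pi_s$ with bounded coefficients. By Lemma A.1(c),
$$\mathbb E\big\|\mathbb E[S_tS_t^\top\mid\theta]-\mathcal I_t\big\|\le C\sum_{s\le t}\mathbb E\|\pi_s-\pi(w)\|\le C\sum_{s\le t}\sqrt{d_s}.$$
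Applying Lemma A.1(b) to $B(w+Z,w)$ completes the proof. □

**Lemma B.2** (Gain from changing the allocation). *Let $n\ge1$. Suppose that for $0\le t<T$,*
$$d_{t+1}\ge\ell_t-\frac{C_1}{(n+t)^2}\sum_{s\le t}\sqrt{d_s},\qquad \ell_t\le\frac{C_1}{n+t}.$$
*Then $\sum_{t=1}^Td_t\ge\sum_{t<T}\ell_t-C_2n^{-1/2}$, where $C_2$ depends only on $C_1$.*

*Proof.* Call the subtracted term $a_t$, and put $y_t=d_{t+1}-\ell_t+a_t\ge0$. Then $d_{t+1}\le C_1/(n+t)+y_t$. Exchanging the order of summation gives
$$\sum_ta_t\le C_1\sum_t\frac{\sqrt{d_{t+1}}}{n+t}\le\sum_t\Big(\frac{C_1^{3/2}}{(n+t)^{3/2}}+y_t+\frac{C_1^2}{4(n+t)^2}\Big).$$
Substitute this into $\sum_td_{t+1}=\sum_t(\ell_t+y_t-a_t)$. □

### B.2 Parts 1 and 2

Let $P^\circ$ maximize $h_{\rm FI}$, with mean $w^\circ$ and covariance $\Sigma$. For small $\theta\in\mathbb R^K$, draw the rewards from
$$P_\theta(r)=P^\circ(r)\big(1+\langle\theta,r-w^\circ\rangle\big).$$
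This family satisfies
$$w(\theta)=w^\circ+\Sigma\theta,\qquad \mathcal I_t=t\,\mathcal I_1,\qquad \mathcal I_1(0)=\Sigma,\qquad \tfrac12\operatorname{tr}(H(w^\circ)\Sigma)=\kappa^*.\tag{9}$$
The rest of the argument uses only (9) and smoothness of the family.

For large $n$, let $\sqrt n\,\theta$ have density proportional to $\prod_i(1-\zeta_i^2)_+^4$. Then $\mathbb E\|\nabla\log\mu\|^k\le Cn^{k/2}$ for $k\le4$. Define
$$\chi(\theta)=\operatorname{tr}(H(w)\Sigma)-\tfrac12\operatorname{tr}(H(w)\mathcal I_1(\theta)),$$
so that $\chi(0)=\kappa^*$.

Apply Lemma B.1 with $N=n+t$ and $M=I/N$. The expectation in that lemma is at least $\mathbb E\chi/N-Cn/N^2$. Lemma B.2 and (8) give, for large $n$ and small $\varepsilon$,
$$\mathbb E[\mathrm{Reg}]\ge(\mathbb E\chi-C\varepsilon)\log(T/n)-C_\varepsilon.$$

For part 1, divide by $\log T$ and let $T\to\infty$. Then let $n\to\infty$ and $\varepsilon\to0$, using continuity of $\chi$.

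Under Assumption 2, $\chi$ is $C^2$. Since the prior is even, $\mathbb E\chi\ge\kappa^*-C/n$. Taking $\varepsilon=0$ and $n=\Lambda$ proves part 2. □

### B.3 Part 3

**(i) The urn.** Put $m=\lceil\Lambda^{3/2}\rceil$ and $M_t=(\Lambda I+tVH_*)^{-1}VH_*$. Diagonalizing as in Lemma A.3 gives
$$H_*M_t=A_{t/\Lambda}/\Lambda,\qquad \|M_t\|\le C/(\Lambda+t),\qquad \|I-tM_t\|\le C.$$
On $\operatorname{range}V$, the last bound improves to $C\Lambda/t$.

Starting from $v_0=U_0=0$, define
$$\xi_t=P_{\mathcal T}(r_t-w^*)-v_{t-1},\qquad v_t=v_{t-1}+M_t\xi_t,\qquad U_t=U_{t-1}+(I-tM_t)\xi_t.$$
By induction, $v_t\in\operatorname{range}V$ and
$$tv_t+U_t=\sum_{s\le t}P_{\mathcal T}(r_s-w^*),\qquad VH_*U_t=\Lambda v_t.\tag{10}$$

Let $V^+$ be the pseudoinverse of $V$. Choose $\delta>0$ so that $P(v)=P^*+Q^{-1}G^\top V^+v$ is a probability law whenever $v\in\operatorname{range}V$ and $\|v\|\le2\delta$. Its mean is $\equiv w^*+v$, and
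$$h_{\rm FI}(P(v))=\kappa^*-\tfrac12\|v\|^2_{V^+}+o(\|v\|^2).$$

While $\|v_{t-1}\|\le\delta$, the adversary draws $r_t$ as follows:

- for $t\le m$, from a law attaining $\sigma(A_{t/\Lambda},w^*+v_{t-1})$;
- for $t>m$, from $P(v_{t-1})$.

Once $\|v_{t-1}\|>\delta$, it plays the mean of $P(v_{t-1})$ deterministically, which freezes $v_t$. This is well defined for large $T$, because the steps are $O(1/\Lambda)$.

The $\xi_t$ are bounded martingale differences, and they lie in $\operatorname{range}V$ for $t>m$. Therefore
$$\mathbb E\|v_t\|^4\le C\Lambda^{-2},\qquad \mathbb E\|U_T\|^2\le Cm.\tag{11}$$

**(ii) Decomposing the regret.** Let $F(v)=B(w^*+v,w^*)$. The learner's conditional expected payoff is at most $f$ evaluated at the conditional mean reward. Subtracting the tangent to $f$ at $w^*$ and using (10),
$$\mathbb E[\mathrm{Reg}]\ge\mathbb E\Big[TF(v_T+U_T/T)-\sum_{t=1}^TF(v_{t-1})\Big].$$
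Convexity and summation by parts then give
$$\mathbb E[\mathrm{Reg}]\ge\mathbb E\langle\nabla F(v_T),U_T\rangle+\sum_{t=1}^Tt\,\mathbb E[F(v_t)-F(v_{t-1})].\tag{12}$$

Put $X_t=\mathbb E\langle H_*v_t,U_t\rangle$. By (10), $X_t=\Lambda\mathbb E\|v_t\|^2_{V^+}$, which is nondecreasing. Since $\nabla F(v)=H_*v+O(\|v\|^2)$, (11) shows that the first term of (12) is
$$X_T+O(\sqrt m/\Lambda)=X_T+o(1).$$

**(iii) Evaluating the increments.** Because $v_t$ is a martingale, the $t$-th summand of (12) equals
$$\tfrac t2\,\mathbb E\|M_t\xi_t\|^2_{H(w^*+v_{t-1})}+O((\Lambda+t)^{-2}).$$
For $t\le m$, replacing the Hessian by $H_*$ costs $O(\Lambda^{-1/2}\log\Lambda)$ in total.

For $t>m$, we have $tM_t\xi_t=\xi_t+O(\Lambda/t)$. By (11), freezing has probability $O(\Lambda^{-2})$, and the remainder in the expansion of $h_{\rm FI}(P(v_{t-1}))$ has expectation $o(1/\Lambda)$. Hence the summand is at least
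$$\frac1t\Big(\kappa^*-\frac{X_T}{2\Lambda}-o(1/\Lambda)\Big)-\frac{C\Lambda}{t^2},$$
uniformly in $t$. Summing gives
$$\mathbb E[\mathrm{Reg}]\ge\kappa^*\log\frac Tm+\frac{X_T}2+\sum_{t\le m}\frac t2\,\mathbb E\|M_t\xi_t\|^2_{H_*}-o(1).$$

By orthogonality of martingale increments,
$$X_T\ge X_m=\sum_{t\le m}\mathbb E\langle H_*M_t\xi_t,(I-tM_t)\xi_t\rangle.$$
The two middle terms are therefore together at least $\frac12\sum_{t\le m}\mathbb E\|\xi_t\|^2_{H_*M_t}$. By the choice of the early laws, Lemma A.2 and (11), this is at least
$$\frac1\Lambda\sum_{t\le m}\sigma(A_{t/\Lambda},w^*)-o(1)=\kappa^*\log\frac m\Lambda+\beta_{\rm FI}-o(1).$$
The equality uses Lemma A.3(b). □

## C Proof of Theorem 3.2: Regret Upper Bound (Full Information)

Both propositions in this appendix cover both feedback models.

### C.1 A Bound for Each Sequence

For a fixed $w\in\mathcal C$, let $\mathrm{Reg}(w)$ denote the regret against $\pi(w)$.

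**Proposition C.1.** *Run (3) with $\hat r_t=r_t$ or with (5). For every reward sequence and every $\varepsilon\le1$ allowed in Lemma A.1(b),*
$$\mathbb E\,\mathrm{Reg}(w)\le nB(x_0,w)+(\kappa(w)+C\varepsilon)\log(1+T/n)+C_\varepsilon.\tag{13}$$
*Under Assumption 2,*
$$\mathbb E\,\mathrm{Reg}(w)\le nB(x_0,w)+\kappa(w)\log\frac{T}{en}+\frac1{2T}\sum_t\|r_t-w\|^2_{H(w)}+C\Big(\frac1{\sqrt n}+\frac nT\Big).\tag{14}$$
*The constants do not depend on $n$, $x_0$ or $w$.*

*Proof.* Since $n_t\pi_{t,i}\ge1$, each updated coordinate is a convex combination of numbers in $[-1,1]$. Thus $x_t\in\mathcal C$. The estimates are bounded and conditionally unbiased. In either model,
$$\mathbb E_{t-1}\|\hat r_t-x_{t-1}\|^2_{H(x_{t-1})}=\|r_t-x_{t-1}\|^2_{\Gamma(x_{t-1})}.\tag{15}$$

**(i) A regret identity.** By Fenchel equality and the three-point identity,
$$\begin{aligned}J_\eta(\pi(w);\hat r_t)-J_\eta(\pi_t;\hat r_t)&=\langle\pi(w)-\pi_t,\hat r_t-x_{t-1}\rangle-B(x_{t-1},w)\\&=(n_t-1)B(x_{t-1},w)-n_tB(x_t,w)+n_tB(x_t,x_{t-1}).\end{aligned}$$
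Put $\nu_t=\sqrt{n+t}-\sqrt{n+t-1}$. Then $n_t-1=n_{t-1}-\nu_t$, and $\nu_t$ has order $n_t^{-1/2}$. Summing,
$$\mathbb E\,\mathrm{Reg}(w)=n_0B(x_0,w)-n_T\mathbb EB(x_T,w)+\sum_t\mathbb E\big[n_tB(x_t,x_{t-1})-\nu_tB(x_{t-1},w)\big].\tag{16}$$

**(ii) Absorbing errors.** Define the laws $P_t=(1-1/n_t)P_{t-1}+\delta_{r_t}/n_t$. Their means are $y_t=\mathbb Ex_t$, and
$$n_t(x_t-y_t)=\sum_{s\le t}\vartheta_{s,t}(\hat r_s-r_s),\qquad \vartheta_{s,t}=\prod_{j=s+1}^t\Big(1-\frac{\nu_j}{n_{j-1}}\Big).\tag{17}$$
Here $0\le\vartheta_{s,t}\le1$ and $1-\vartheta_{s,t}\le Cn^{-1/2}$. In particular, $\mathbb E\|x_t-y_t\|^k\le Cn_t^{-k/2}$ for $k\le4$.

Let $\Delta_t=\|y_{t-1}-w\|_{\mathcal T}+n_t^{-1/2}$. Jensen's inequality gives $\mathbb EB(x_{t-1},w)\ge c\|y_{t-1}-w\|^2_{\mathcal T}$. Maximizing a scalar quadratic in each round shows that, for every $C'\ge0$,
$$\sum_t\Big(\frac{C'\Delta_t}{n_t}-\nu_t\mathbb EB(x_{t-1},w)\Big)\le C(1+C'^2)\sum_tn_t^{-3/2}\le\frac{C(1+C'^2)}{\sqrt n}.\tag{18}$$

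**(iii) Telescoping the variance.** Put
$$q_t=\tfrac12\|r_t-y_{t-1}\|^2_{\Gamma(w)},\qquad \omega_t=\tfrac12\operatorname{tr}(\Gamma(w)\operatorname{Cov}P_t).$$
Lemma A.1(b), (15) and (17) give
$$\mathbb E\,n_tB(x_t,x_{t-1})\le(q_t+C\varepsilon+C_\varepsilon\Delta_t)/n_t.$$
The covariance formula for a mixture gives $\omega_t=(1-1/n_t)(\omega_{t-1}+q_t/n_t)$. Equivalently,
$$\frac{q_t}{n_t}=\omega_t-\omega_{t-1}+\frac{\omega_{t-1}}{n_t}+\frac{q_t}{n_t^2}.$$
By Lemma A.2, $\omega_{t-1}\le\sigma(\Gamma(w),y_{t-1})\le\kappa(w)+C\Delta_t$. Also $\sum_t1/n_t\le\log(1+T/n)+Cn^{-1/2}$. Therefore
$$\sum_t\mathbb E\,n_tB(x_t,x_{t-1})\le(\kappa(w)+C\varepsilon)\log\Big(1+\frac Tn\Big)+\omega_T-\omega_0+C_\varepsilon\sum_t\frac{\Delta_t}{n_t}+\frac C{\sqrt n}.\tag{19}$$
Since $0\le\omega_t\le C$, combining (16), (18) and (19) proves (13).

**(iv) The endpoint terms.** Now suppose Assumption 2 holds, and take $\varepsilon=0$. The choice of $P_0$ and Lemma A.2 give
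$$\omega_0\ge\kappa(w)-C\|x_0-w\|_{\mathcal T}\ge\kappa(w)-\sqrt n\,B(x_0,w)-Cn^{-1/2}.$$
The variance recursion gives $n_T\omega_T\le Cn+\sum_tq_t$.

Next, write $\mathbb EB(x_T,w)=B(y_T,w)+\mathbb EB(x_T,y_T)$ and expand the second term at $y_T$. After multiplication by $n_T$, replacing $H(y_T)$ by $H(w)$ costs
$$C\|y_T-w\|_{\mathcal T}\le n_TB(y_T,w)+C/n_T.$$
Thus (17) yields
$$n_T\mathbb EB(x_T,w)\ge\frac1{2n_T}\sum_t\mathbb E\|\hat r_t-r_t\|^2_{H(w)}-Cn^{-1/2}.$$
By unbiasedness and (15),
$$\begin{aligned}\tfrac12\mathbb E\|\hat r_t-r_t\|^2_{H(w)}&=\tfrac12\mathbb E\|\hat r_t-x_{t-1}\|^2_{H(w)}-\tfrac12\mathbb E\|r_t-x_{t-1}\|^2_{H(w)}\\&\ge q_t-\tfrac12\|r_t-w\|^2_{H(w)}-C\Delta_t.\end{aligned}$$
Since $T/n_T\le1+Cn^{-1/2}$, we obtain
$$\omega_T-n_T\mathbb EB(x_T,w)\le\frac1{2T}\sum_t\|r_t-w\|^2_{H(w)}+C\sum_t\frac{\Delta_t}{n_t}+C\Big(\frac1{\sqrt n}+\frac nT\Big).$$
Insert the two endpoint bounds into (16) and (19). Applying (18) and $n_0+\sqrt n=n$ proves (14). □

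**Parts 1 and 2.** Apply (13) with $w=\bar r$ and $n=n_{\min}$. Letting $\varepsilon\to0$ after $T\to\infty$ proves part 1. Taking $\varepsilon=0$ proves the first claim of part 2.

If the index is peaked, take $x_0=w^*$ and $n=c'\Lambda$. For a small constant $c'$ and large $T$,
$$nB(w^*,w)\le(\kappa^*-\kappa(w))\log(1+T/n).$$
The second claim now follows from (13). □

### C.2 The Initial Phase and Part 3

Assume the hypotheses of Lemma A.3, and fix $\varepsilon\in(0,1]$. Constants in this subsection may depend on $\varepsilon$. Define
$$N=(H_*V_\varepsilon H_*)^{-1},\qquad \varphi(u)=\tau\Big(\sqrt{\tau^2+\|u-u^*\|_N^2}-\tau\Big).$$
The function $\varphi$ is smooth and strongly convex on $\Pi$, with $\nabla^2\varphi(u^*)=N$. It is at most both $\frac12\|u-u^*\|_N^2$ and $C\tau$. We can therefore fix $\tau>0$ so that
$$\kappa(w)+\varphi(\pi(w))\le\kappa^*-c\|w-w^*\|^2_{\mathcal T}\qquad(w\in\mathcal C).\tag{20}$$
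Near $w^*$, this follows from Lemma A.3(a) and $\pi(w^*+v)=u^*+H_*v+O(\|v\|^2)$. Elsewhere, $\kappa$ is bounded away from $\kappa^*$, and a small $\tau$ suffices.

Let $m=\lceil\Lambda^2\rceil$ and $\mathcal K=\operatorname{conv}\pi(\mathcal C)$, a compact subset of $\operatorname{relint}\Pi$. Set
$$k_t=t+\sqrt\Lambda-\sqrt{\Lambda+t},\qquad \Psi_t=k_tg+\Lambda\varphi.$$
Start from $u_1=u^*$. For $t\le m$, use any bounded, conditionally unbiased estimate $\hat r_t$ to update
$$z_t=\hat r_t-\nabla g(u_t),\qquad u_{t+1}=\arg\max_{u\in\mathcal K}\{\langle u,z_t\rangle-B_{\Psi_t}(u,u_t)\}.$$

Let $A_s^\varepsilon$ be defined by (2) with $V_\varepsilon$ in place of $V$. Write
$$\mathsf A_t=(tH_*^{-1}+\Lambda N)^{-1}=\frac{A^\varepsilon_{t/\Lambda}}{\Lambda},\qquad \mathsf e_t=\frac{\|u_t-u^*\|+(\Lambda+t)^{-1/2}}{\Lambda+t}.$$

**Proposition C.2.** *Play $u_1,\dots,u_m$, and then run (3) with the initialization given in the proof. For every fixed $C'$, uniformly over reward sequences,*
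$$\mathbb E[\mathrm{Reg}]+C'\sum_{t\le m}\mathbb E\mathsf e_t\le\frac12\sum_{t\le m}\mathbb E\|\hat r_t-w^*\|^2_{\mathsf A_t}+\kappa^*\log\frac{T}{em}+\kappa_{\rm FI}(w^*)+o(1).$$

*Proof.* Put $w=\bar r$, $u=\pi(w)$ and $a=\|w-w^*\|_{\mathcal T}$.

**(i) The first $m$ rounds.** On $\mathcal K$, the Hessian of $\Psi_t$ is at least $c(\Lambda+t)$, and its third derivative is at most $C(\Lambda+t)$. Hence $\|u_{t+1}-u_t\|\le C/(\Lambda+t)$. First-order optimality, the three-point identity and Taylor's theorem give
$$\langle u-u_t,z_t\rangle\le B_{\Psi_t}(u,u_t)-B_{\Psi_t}(u,u_{t+1})+\tfrac12\|z_t\|^2_{\nabla^2\Psi_t(u_t)^{-1}}+\frac{C}{(\Lambda+t)^2}.$$
We have $|k_t-t|\le\sqrt t$ and $\nabla g(u^*)\equiv w^*$. The last two terms are therefore at most $\frac12\|\hat r_t-w^*\|^2_{\mathsf A_t}+C\mathsf e_t$.

The expected regret in round $t$ is $\mathbb E[\langle u-u_t,z_t\rangle-B_g(u,u_t)]$. Moreover,
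$$B_{\Psi_t}(u,u_t)-B_g(u,u_t)\le B_{\Psi_{t-1}}(u,u_t)-\frac{c\|u-u_t\|^2}{\sqrt{\Lambda+t}}.$$
Use $\|u_t-u^*\|\le\|u_t-u\|+Ca$. As in (18), the negative terms absorb $(C+C')\sum_t\mathsf e_t$, leaving $Ca\log\Lambda+o(1)$.

Let $x=P_{\mathcal T}\nabla g(u_{m+1})$, so that $\pi(x)=u_{m+1}$. Telescoping bounds the expected first-phase regret plus $C'\sum_t\mathbb E\mathsf e_t$ by
$$\frac12\sum_{t\le m}\mathbb E\|\hat r_t-w^*\|^2_{\mathsf A_t}+\Lambda\varphi(u)+Ca\log\Lambda-\mathbb E\big[k_mB(x,w)+c\Lambda\|x-w\|^2_{\mathcal T}\big]+o(1).\tag{21}$$

**(ii) Returning to the cube.** Let $x'$ minimize $B(x,\cdot)$ on $\mathcal C$, and put $d=\|x-x'\|_{\mathcal T}$. Then $d\le C\|x-w\|_{\mathcal T}$, and optimality gives $\langle H(x')(x'-x),w-x'\rangle\ge0$. Consequently,
$$B(x,w)-B(x',w)=B(x,x')+\langle\pi(x')-\pi(w),x-x'\rangle\ge-Cd\|x'-w\|^2_{\mathcal T}.$$
Thus $B(x',w)\le(1+C_0d)B(x,w)$ for a constant $C_0$ that does not depend on $w$.

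Start (3) from $x'$ with $n=k_m/(1+C_0d)$, which has order $m$. Apply (14) conditionally on the first phase. The empirical reward law has mean $w$, so
$$\frac1{2T}\sum_{t\le T}\|r_t-w\|^2_{H(w)}\le\kappa_{\rm FI}(w)\le\kappa_{\rm FI}(w^*)+Ca.$$
The second-phase regret is therefore at most
$$k_mB(x,w)+\kappa(w)\log\frac{T}{em}+\kappa_{\rm FI}(w^*)+Ca+C\|x-w\|_{\mathcal T}+o(1).\tag{22}$$

**(iii) Combining the phases.** By (20) and $\varphi(u)\le Ca$,
$$\Lambda\varphi(u)+\kappa(w)\log\frac T{em}\le\kappa^*\log\frac T{em}-c\Lambda a^2+Ca\log\Lambda.$$
Add (21) and (22). The remaining error terms are
$$\big(Ca\log\Lambda-c\Lambda a^2\big)+\mathbb E\big[C\|x-w\|_{\mathcal T}-c\Lambda\|x-w\|^2_{\mathcal T}\big]\le\frac{C\log^2\Lambda}{\Lambda}=o(1).\qquad□$$

**Part 3.** Take $\hat r_t=r_t$, and let $b_t$ be given by Lemma A.2 for $\mathsf A_t$. In the first phase, play $u_t+b_t$ in place of $u_t$. Since $\|b_t\|\le C/(\Lambda+t)$, this is an interior policy for large $T$. The feedback is unchanged, and the payoff changes by at least $\langle b_t,r_t-w^*\rangle-C\mathsf e_t$.

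Proposition C.2, Lemma A.2 and $\kappa_{\rm FI}(w^*)=\kappa^*$ give
$$\mathfrak R^{\rm FI}(T)\le\int_0^{m/\Lambda}\sigma(A^\varepsilon_s,w^*)\,ds+\kappa^*\log\frac Tm+o(1).$$
Uniformly in $\varepsilon\le1$, we have $A_s\preceq A_s^\varepsilon\preceq H_*/s$, and $A^\varepsilon_s$ is bounded. Subtract $\kappa^*\log(T/\Lambda)$ and let $T\to\infty$. Then let $\varepsilon\to0$. Lemma A.3(b) and dominated convergence give the constant $\beta_{\rm FI}$. □

## D Proof of Theorem 4.1: Minimax Lower Bound (Bandit)

### D.1 Parts 1 and 2

Let $w^\circ$ maximize $h_{\rm B}$. For small $\theta$, use independent coordinates with
$$\mathbb P_\theta(r_i=y)=\frac{1+yw_i^\circ}{2}\Big(1+\frac{\theta_i(y-w_i^\circ)}{\pi_i(w^\circ)}\Big),\qquad y=\pm1.$$
At $\theta=0$, one observation of arm $i$ carries information $(1-(w_i^\circ)^2)/\pi_i(w^\circ)^2$ about $\theta_i$. Hence (9) holds with
$$\Sigma=\operatorname{diag}\big((1-(w_i^\circ)^2)/\pi_i(w^\circ)\big).$$
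The argument of Appendix B.2 applies unchanged. □

### D.2 Part 3

**(i) The prior.** Fix $b>0$. Constants below may depend on $b$. Let $\zeta\in\mathcal T$ have density proportional to
$$\exp\big(-\|\zeta\|^2_{V^{-1}}/(2\gamma)\big)\,\big(1-\|\zeta\|^2/b^2\big)_+^4.$$
Write $\Omega$ for its covariance and $\mathcal J$ for its Fisher information. Its score has a finite fourth moment. By dominated convergence, $\Omega\to\gamma V$ and $\mathcal J\to(\gamma V)^{-1}$ as $b\to\infty$.

Let $\xi$ be an independent scalar with density proportional to $(1-\xi^2)_+^4$. Set
$$w=\Lambda^{-1/2}Q^{-1}V^{-1}\zeta+\Lambda^{-1}\xi\mathbf 1.$$
Then $P_{\mathcal T}w=\zeta/\sqrt\Lambda$ and $\|w\|\le C\Lambda^{-1/2}$. The density $\mu$ of $w$ satisfies $\mathbb E\|\nabla\log\mu\|^k\le C\Lambda^k$ for $k\le4$. Expanding $h_{\rm B}$ at zero gives
$$\mathbb Eh_{\rm B}(w)=\kappa^*-\frac{\operatorname{tr}(V^{-1}\Omega)}{2\Lambda}+o(1/\Lambda).\tag{23}$$

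**(ii) The rewards.** Put $m=\lceil\Lambda^3\rceil$. The mean reward is $w-\langle u^*,w\rangle\mathbf 1$ in rounds $t\le m$, and $w$ afterwards.

Let $\mathbf s$ attain the maximum in (4). To generate a reward with mean $x$, first draw $\pm\mathbf s$ with a fair sign. Then, independently for each $i$, overwrite coordinate $i$ by $\operatorname{sign}(x_i)$ with probability $|x_i|$.

Each coordinate is a $\pm1$ variable with mean $x_i$. The bandit observations therefore meet the conditions of Appendix B.1. The covariance of the reward vector is $\mathbf s\mathbf s^\top+O(\Lambda^{-1/2})$. By Lemma A.1(b),
$$T\,\mathbb EB(\bar r,w)=\tfrac12\|\mathbf s\|^2_{H_*}+o(1).\tag{24}$$

Under the policy $\pi(w)$, an early round has information
$$(I-u^*\mathbf 1^\top)\operatorname{diag}(u^*)(I-\mathbf 1u^{*\top})+O(\Lambda^{-1/2})=L+O(\Lambda^{-1/2}).$$
A late round has information
$$\mathcal I(w)=\operatorname{diag}\big(\pi_i(w)/(1-w_i^2)\big)\succeq L-C\Lambda^{-1/2}I.$$

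**(iii) Early rounds.** For $t<m$, the experiment depends only on $\theta=P_{\mathcal T}w$. Apply Lemma B.1 with this parameter, $N=\Lambda+t$ and $M=(tL+\Lambda\mathcal J)^{-1}$. Since $H(w)=\gamma L+O(\Lambda^{-1/2})$, the hypothesis of Lemma B.2 holds with $n=\Lambda$ and
$$\ell_t=\frac\gamma2\operatorname{tr}\big(L(tL+\Lambda\mathcal J)^{-1}\big)-\frac{C\Lambda^{-1/2}}{\Lambda+t}.$$
An integral comparison gives
$$\sum_{t<m}\ell_t\ge\kappa^*\log\frac m\Lambda+\frac\gamma2\log\det(L\mathcal J^{-1})-o(1).$$

**(iv) Late rounds.** For $t\ge m$, use the parameter $\theta=w$, with $N=t$ and $M=\mathcal I(w)^{-1}/t$. Then
$$\mathcal I_t\preceq t\,\mathcal I(w)+Cm\Lambda^{-1/2}I,\qquad \mathbb E\|Y\|^k\le C(\Lambda/t)^k,\qquad \operatorname{tr}(H(w)M)=2h_{\rm B}(w)/t.$$
Lemma B.1 therefore allows
$$\ell_t=\frac{\mathbb Eh_{\rm B}(w)}{t}-\frac{C(m\Lambda^{-1/2}+\Lambda^2)}{t^2}-\frac{C}{t^{3/2}}.$$
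By (23),
$$\sum_{m\le t<T}\ell_t\ge\kappa^*\log\frac Tm-\tfrac12\operatorname{tr}(V^{-1}\Omega)-o(1).$$

**(v) Conclusion.** Lemma B.2, (8) and (24) give
$$\mathbb E[\mathrm{Reg}]\ge\kappa^*\log\frac T\Lambda+\frac\gamma2\log\det(L\mathcal J^{-1})-\tfrac12\operatorname{tr}(V^{-1}\Omega)+\tfrac12\|\mathbf s\|^2_{H_*}-o(1).$$
As $b\to\infty$, the determinant tends to $\det(H_*V)$. The half-trace tends to $\gamma(K-1)/2=\kappa^*$. This gives (4). □

## E Proof of Theorem 4.2: Regret Upper Bound (Bandit)

Proposition C.1 covers the estimator (5). Parts 1 and 2 therefore follow exactly as in Appendix C.1.

For part 3, apply Proposition C.2 with $\hat r_t=r_{t,i_t}e_{i_t}/u_{t,i_t}$ in the first phase. Since $w^*=0$,
$$\mathbb E_{t-1}\|\hat r_t-w^*\|^2_{\mathsf A_t}\le\sum_i\frac{(\mathsf A_t)_{ii}}{u_i^*}+C\mathsf e_t=\gamma\operatorname{tr}(\mathsf A_tH_*^{-1})+C\mathsf e_t.$$
The equality uses $P_{\mathcal T}\operatorname{diag}(1/u^*)P_{\mathcal T}=L^{-1}$. An integral comparison gives
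$$\frac\gamma2\sum_{t\le m}\operatorname{tr}(\mathsf A_tH_*^{-1})\le\frac\gamma2\log\det\Big(I+\frac m\Lambda V_\varepsilon H_*\Big)=\kappa^*\log\frac m\Lambda+\frac\gamma2\log\det(V_\varepsilon H_*)+o(1).$$
Hence
$$\mathfrak R^{\rm B}(T)\le\kappa^*\log\frac{T}{e\Lambda}+\frac\gamma2\log\det(V_\varepsilon H_*)+\kappa_{\rm FI}(0)+o(1).$$
Let $T\to\infty$ and then $\varepsilon\to0$. □

## F Computations for Standard Regularizers

All the regularizers of Section 5 satisfy Assumptions 1 and 2.

**Shannon, Tsallis and Burg entropy.** Inverting the primal Hessian on $\mathcal T$ gives
$$H=\frac\eta{c_\psi}\Big(\operatorname{diag}(\pi^p)-\frac{\pi^p(\pi^p)^\top}{\sum_i\pi_i^p}\Big),\qquad \operatorname{tr}\Gamma_{\rm B}=\frac\eta{c_\psi}\Big(\sum_i\pi_i^{p-1}-\frac{\sum_i\pi_i^{2p-1}}{\sum_i\pi_i^p}\Big).$$
Chebyshev's sum inequality bounds the last fraction below by $K^{-1}\sum_i\pi_i^{p-1}$. Concavity of $x^{p-1}$ then gives $\operatorname{tr}\Gamma_{\rm B}\le\gamma(K-1)$, with equality at $w=0$.

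It follows that $h_{\rm B}(w)\le h_{\rm B}(0)-c\|w\|^2$. Also $H(0)=\gamma P_{\mathcal T}/K=\gamma L$. Thus $h_{\rm B}$ is centered.

Write $\pi_i=(1+y_i)/K$, so that $y=\gamma P_{\mathcal T}w+O(\|w\|^2)$. For any exponent $q$,
$$\sum_i(1+y_i)^q=K+\tfrac12q(q-1)\|y\|^2+O(\|y\|^3).$$
Substituting gives
$$Q=\gamma\Big(1-\frac1K\Big)I+\gamma^3\,\frac{p-1}2\Big(2-p+\frac{3p-2}K\Big)P_{\mathcal T}.$$
Hence $VH_*=I/\lambda$ on $\mathcal T$. Finally, $\max_{\mathbf s}\|\mathbf s\|^2_{H_*}=\gamma(1-(K\bmod2)/K^2)$. Substituting into (4) proves (6).

**KL divergence, bandit feedback.** Here $H=\eta(\operatorname{diag}\pi-\pi\pi^\top)$ and $\pi(0)=\rho$. Therefore
$$h_{\rm B}(w)=\frac\eta2\Big(K-1-\sum_i(1-\pi_i(w))w_i^2\Big).$$
This function is centered, with $\gamma=\eta$ and $Q=\eta\operatorname{diag}(1-\rho_i)$.

For $X\succ0$, the Schur complement formula gives
$$\det(P_{\mathcal T}XP_{\mathcal T})=\det X\cdot\mathbf 1^\top X^{-1}\mathbf 1/K.$$
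Applying it to $Q^{-1}$ and to $\operatorname{diag}(1/(\eta\rho_i))$ yields
$$\det(VH_*)=(K-1)\prod_i\frac{\rho_i}{1-\rho_i}.$$
Since $\|\mathbf s\|^2_{H_*}=\eta(1-\langle\rho,\mathbf s\rangle^2)$, formula (1) follows.

**KL divergence, full information.** With $w=w_P$,
$$h_{\rm FI}(P)=\frac\eta2\Big(1-\sum_i\pi_i(w)w_i^2-\operatorname{Var}_P\langle\pi(w),r\rangle\Big).$$
If $\langle\rho,\mathbf s\rangle=0$, the uniform law on $\pm\mathbf s$ attains the value $\eta/2$. The display also shows that the index is peaked at zero.

Suppose $\mathbf s$ is unique up to sign. Then this law is the unique maximizer. The derivative toward any other vertex $r$ is $-\frac\eta2\langle\rho,r\rangle^2<0$. On laws supported on $\pm\mathbf s$ with mean $x\mathbf s$,
$$h_{\rm FI}=\frac\eta2(1-x^2)\big(1-\tanh^2(\eta x)\big).$$
So $h_{\rm FI}$ is nondegenerate, with
$$V=\frac{P_{\mathcal T}\mathbf s\mathbf s^\top P_{\mathcal T}}{\eta(1+\eta^2)},\qquad A_s=\frac{H_*\mathbf s\mathbf s^\top H_*}{\eta(1+\eta^2+s)}.$$
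Because $\|H_*\mathbf s\|_1=\eta$, we obtain $\sigma(A_s,0)=\eta/(2(1+\eta^2+s))$. Thus $\beta_{\rm FI}=-\frac\eta2\log(1+\eta^2)$, which proves (7). □
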